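# Learning halfspaces in the presence of permutation adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cullina, Bhagoji and Mittal proved that halfspaces in $\mathbb R^d$ have adversarial VC-dimension at most $d+1$ against any adversary that translates its input within a symmetric convex set. In this paper, we ask how much of this guarantee survives when the adversary may also rearrange the features by a permutation from a group $G$. The bound $d+1$ holds when $G$ is trivial and when $G$ contains every permutation. We first show that between these extremes the dimension can be $d^{2-o(1)}$, and that the exponent $2$ is optimal. We then determine the dimension for every primitive group up to a factor $d^{o(1)}$: it is $d\log|G|$ unless $G$ is symmetric or alternating. In particular, an adversary that only renames the $m$ vertices of a weighted graph raises the dimension from $\Theta(m^2)$ to $m^{3+o(1)}$. Our main tool is a real linear code of length $n$ with $n^{1-o(1)}$ message symbols, each recoverable from $n^{1-o(1)}$ disjoint sets of coordinates.

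## 1 Introduction

A classifier trained against test-time attacks is useful only if its robustness on the training set carries over to fresh examples. Cullina, Bhagoji and Mittal [8] introduced the *adversarial VC-dimension* to control this gap. They computed it for halfspaces against an adversary that adds a vector from a closed, convex, origin-symmetric set $\mathcal B$. The answer is $d+1-\dim V_{\mathcal B}$, where $V_{\mathcal B}$ is the largest subspace inside $\mathcal B$. A bounded perturbation therefore leaves the dimension unchanged, and a whole subspace of translations lowers it.

Attacks need not be additive. An adversary may shift an image [11], reorder the rows and columns of a table, or rename the vertices of a graph. Such attacks are naturally modeled by a group $G$ of permutations of the features. As in [8], the same transformations are available at every input, so one might expect a similar guarantee. A standard counting argument gives only $O(d\log|G|)$, which can be as large as $d^2\log d$. For the largest group this is far from the truth, since sorting brings the bound back to $d+1$.

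In this paper, we show that the counting bound has the right worst-case exponent, and that the symmetric and alternating groups are the only primitive groups for which it is polynomially loose. We know of no earlier lower bound of the form $d^{1+\Omega(1)}$ for any permutation group.

To shatter nearly $d^2$ examples, a typical weight must hold nearly $d$ bits that the examples can read separately. However, a permutation adversary can multiply a given weight by only $d$ different numbers. We read $L$ bits of a number $t$ by giving the adversary $L$ independent sign choices, each acting on its own copy of $t$. Storing these copies explicitly would cancel the gain. We instead construct a code over the reals in which many numbers share the same coordinates, and each number can still be recovered in many disjoint ways.

**Contributions:** We construct permutation groups against which halfspaces have adversarial VC-dimension $d^{2-o(1)}$, and deduce the same lower bound on the sample complexity of adversarial empirical risk minimization with arbitrary tie-breaking (Section 4). We determine the dimension up to a factor $d^{o(1)}$ for all primitive groups, and for relabelings of graphs, hypergraphs and matrices (Section 5). As a result, the largest possible exponent of $d$ is $2$ for transitive groups, $3/2$ for primitive groups and $1$ for doubly transitive groups. All results hold with or without an additional norm-bounded perturbation.

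## 2 Permutation adversaries

In this section, we define the adversary and prove the elementary bounds against which our constructions are measured. Table 1 collects the notation.

| Symbol | Usage |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $G\le S_d$ | Group permuting the coordinates, or *features*, of $\mathbb R^d$ |
| $\mathcal B$ | Nonempty compact convex origin-symmetric set, possibly $\{0\}$ |
| $\rho(a)=\max_{z\in\mathcal B}\langle a,z\rangle$ | Dual seminorm |
| $M_G(a,x)=\max_{g\in G}\langle a,gx\rangle$ | Largest score on the orbit of $x$ |
| $\Lambda(d)=2^{(\log d)^{2/3}\log\log d}$ | Loss factor in the lower bounds |

*Table 1: Notation.*

Logarithms have base 2, and $C$ is an absolute constant that may change between occurrences. We assume $d\ge4$. The function $\Lambda$ is increasing, is $d^{o(1)}$, and satisfies $\Lambda(d)\ge\log d\ge2$. Powers of $\Lambda(d)$ thus absorb constants and powers of $\log d$.

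**Definition 1 (Permutation adversary).** The adversary may replace $x$ by any point of $Gx+\mathcal B$. The halfspace $(a,b)\in\mathbb R^d\times\mathbb R$ has adversarial loss $1$ on $(x,c)\in\mathbb R^d\times\{\pm1\}$ if $c(\langle a,y\rangle-b)\le0$ for some $y\in Gx+\mathcal B$. Otherwise its loss is $0$.

As in [8], a point on the boundary counts as an error.

**Definition 2 (Adversarial VC-dimension [8]).** $\operatorname{AVC}(G)$ is the largest number of labeled examples on which halfspaces achieve every pattern of adversarial losses.

We omit $\mathcal B$ from the notation because our bounds hold for every choice of it.

**Definition 3 (Max filters [5]).** Let a finite group $G$ act orthogonally on a Euclidean space $U$. We write $\operatorname{vc}(G,U)$ for the VC-dimension of the classifiers $x\mapsto\mathbf 1(M_G(a,x)\ge b)$ on $U$, where $a\in U$ and $b\in\mathbb R$. We abbreviate $\operatorname{vc}(G,\mathbb R^d)$ to $\operatorname{vc}(G)$.

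Optimizing separately over $G$ and $\mathcal B$ shows that the adversarial loss on $(x,c)$ is

$$\mathbf 1\big(M_G(a,-cx)+cb+\rho(a)\ge0\big).\tag{1}$$

When all labels are $-1$, the bias absorbs $\rho(a)$. Hence

$$\operatorname{vc}(G)\le\operatorname{AVC}(G).\tag{2}$$

**Lemma 1 (Upper bounds).** *Every $G\le S_d$ satisfies $\operatorname{AVC}(G)\le2(d+2)\log(4|G|)$. Moreover, $\operatorname{AVC}(S_d)\le d+1$ and $\operatorname{AVC}(A_d)\le Cd\log d$.*

*Proof.* Let $D=d+2$ and suppose that $n\ge D$ examples are shattered. By (1), their losses are determined by $n|G|$ homogeneous linear inequalities in $(a,b,\rho(a))\in\mathbb R^D$. The Sauer–Shelah lemma gives $2^n\le(en|G|/D)^D$. Since $ey\le2^{y/2+2}$ for all $y>0$, we obtain $n/D\le2\log|G|+4$.

Let $y^\downarrow$ be the decreasing rearrangement of $y$, so that $M_{S_d}(a,y)=\langle a^\downarrow,y^\downarrow\rangle$. We now follow the linear dependence argument of [8]. Given $d+2$ examples, choose $w\ne0$ with
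$$\sum_iw_i\big((-c_ix_i)^\downarrow,c_i\big)=0\qquad\text{and}\qquad\sum_iw_i\le0.$$
Some $w_i$ is negative. If $z_i$ is the quantity compared with $0$ in (1), then $\sum_iw_iz_i=\rho(a)\sum_iw_i\le0$. The pattern with loss $1$ exactly where $w_i\ge0$ would make this sum positive, so it does not occur.

Finally, fix an ordering of the coordinates of $a$. For each $y$, the value $M_{A_d}(a,y)$ is the maximum of $\langle a^\downarrow,gy^\downarrow\rangle$ over the permutations $g$ of one fixed parity. Bubble sort never decreases this inner product, and it takes any $g\neq\mathrm{id}$ through an adjacent transposition just before reaching the identity. The maximum is therefore attained at the identity or at one of the $d-1$ adjacent transpositions. Counting as before gives $2^n\le d!\,(end/D)^D$, so $n\le Cd\log d$. ∎

For the lower bounds, we will confine the adversary to a convenient subgroup.

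**Lemma 2 (Passing to a stabilizer).** *Let $v\in\mathbb R^d$ and let $\Gamma=\{g\in G:gv=v\}$. Then $\operatorname{vc}(G)\ge\operatorname{vc}(\Gamma,v^\perp)$. In particular, $\operatorname{vc}(G)\ge d$.*

*Proof.* Let $a,x\in v^\perp$ and consider $\langle a+Wv,g(x+Wv)\rangle$ as $W\to\infty$. For $g\in\Gamma$ it equals $W^2\|v\|^2+\langle a,gx\rangle$. For $g\notin\Gamma$ it equals $W^2\langle v,gv\rangle+O(W)$, and $\langle v,gv\rangle<\|v\|^2$. Thus, for large $W$,
$$M_G(a+Wv,x+Wv)=W^2\|v\|^2+M_\Gamma(a,x).$$
Shattering a finite set involves finitely many pairs $(a,x)$, so one $W$ serves for all of them. Adding $W^2\|v\|^2$ to each threshold proves the first claim.

If $v$ has distinct coordinates, then $\Gamma$ is trivial. Its max filters are the affine halfspaces of $v^\perp$, which have VC-dimension $d$. ∎

## 3 Storing many bits in one halfspace

In this section, we construct the code and show how an example can make the adversary read one chosen bit of one message symbol.

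### 3.1 A real code with many disjoint recovery sets

**Definition 4 (Code).** An $(n,k,L)$-*code* consists of a linear map $E:\mathbb R^k\to\mathbb R^n$, surjections $\varphi_1,\dots,\varphi_k:[n]\to[L]$ and real numbers $\lambda_{ij}$ such that

$$\sum_{j:\,\varphi_i(j)=l}\lambda_{ij}E(t)_j=t_i\qquad\text{for all }t\in\mathbb R^k,\ i\in[k],\ l\in[L].\tag{3}$$

Necessarily $k,L\le n$. Repeating each symbol $L$ times gives $kL=n$, whereas we need $kL$ close to $n^2$.

**Lemma 3.** *For every $n\ge4$ there is an $(n,k,L)$-code with $k,L\ge n/\Lambda(n)^C$.*

*Proof.* Fix an integer $w\ge2$, and put $\mu=w^2$ and $Q=\mu2^w$. The squared Euclidean norm takes at most $\mu4^w$ values on $\{0,\dots,2^w-1\}^\mu$. It is therefore constant on a subset $\Sigma$ of size
$$k\ge 2^{w\mu}/(\mu4^w).$$
Expand each $u\in\Sigma$ in binary as $u=\sum_{e=0}^{w-1}2^eu^{(e)}$, with $u^{(e)}\in\{0,1\}^\mu$. Let $Z_u$ be the subgroup of $\mathbb Z_Q^\mu$ generated by $u^{(0)},\dots,u^{(w-1)}$. It has at most $Q^w$ elements.

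Let $\omega=\exp(2\pi\mathrm i/Q)$. We claim that, for $u'\in\Sigma\setminus\{u\}$, the character $z\mapsto\omega^{\langle u'-u,z\rangle}$ is nontrivial on $Z_u$. Otherwise $Q$ divides each integer $\langle u'-u,u^{(e)}\rangle$. These integers have absolute value at most $\mu(2^w-1)<Q$, so they all vanish. Then $\langle u'-u,u\rangle=0$, and hence $\|u'\|^2=\|u\|^2+\|u'-u\|^2$. This contradicts $\|u'\|=\|u\|$.

Index the message $t$ by $\Sigma$, and let $E(t)$ list the real and imaginary parts of
$$f(z)=\sum_{u'\in\Sigma}t_{u'}\,\omega^{\langle u',z\rangle},\qquad z\in\mathbb Z_Q^\mu.$$
The length is $n_w=2Q^\mu$. A character that is nontrivial on a subgroup sums to zero on each of its cosets. So, for every coset $Y$ of $Z_u$,
$$\frac1{|Y|}\sum_{z\in Y}f(z)\,\omega^{-\langle u,z\rangle}=t_u.$$
Taking real parts recovers $t_u$ linearly from the coordinates indexed by $Y$. There are at least $L=Q^{\mu-w}$ cosets. Use $L$ of them as the fibers of $\varphi_u$, and add any unused coordinates to the first fiber with coefficient zero.

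It remains to estimate the parameters. We have
$$\log n_w=1+w^3+2w^2\log w,\qquad \frac{n_w}{L}=2Q^w,\qquad\frac{n_w}{k}\le2\mu^{\mu+1}4^w.$$
Thus $n_w/L$, $n_w/k$ and $n_{w+1}/n_w$ are all $2^{O(w^2\log w)}$. Given $n\ge n_2$, take the largest $w$ with $n_w\le n$ and pad with zeros. Since $w\le(\log n)^{1/3}$, the bounds follow. For $n<n_2$, take $k=L=1$. ∎

### 3.2 Making the adversary read a bit

For $\sigma\in\{\pm1\}^L$, let $\operatorname{num}(\sigma)=\sum_{l=1}^L2^{l-1}\sigma_l$. Distinct strings give numbers that differ by at least $2$. Hence, for all $\theta\in\{\pm1\}^L$ and $l\in[L]$,

$$\max_{\sigma\in\{\pm1\}^L}\Big[\sigma_l-\big(\operatorname{num}(\sigma)-\operatorname{num}(\theta)\big)^2\Big]=\theta_l,\tag{4}$$

because every $\sigma\ne\theta$ gives at most $-3$. We will realize (4) as a max filter. The code supplies the cross term of the square, and the next definition handles the terms that depend only on $\sigma$.

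Fix an $(n,k,L)$-code and a finite set $V\supseteq[n]$. For $\tau\in\{\pm1\}^V$ and $T\subseteq V$, write $\tau^T=\prod_{j\in T}\tau_j$.

**Definition 5 (Programmable family).** A family $\mathcal T$ of subsets of $V$ is *programmable* if, for every surjection $\varphi:[n]\to[L]$ and every $l\in[L]$, there are $p,q\in\operatorname{span}\{\tau^T:T\in\mathcal T\}$ with the following properties.

1. $q\ge0$ on $\{\pm1\}^V$.
2. If $q(\tau)=0$, there is $\sigma\in\{\pm1\}^L$ such that $\tau_j=\sigma_{\varphi(j)}$ for all $j\in[n]$ and $p(\tau)=\sigma_l-\operatorname{num}(\sigma)^2$.
3. Every $\sigma\in\{\pm1\}^L$ arises in this way from some zero of $q$.

Now let a finite group $\Gamma$ act orthogonally on $U$, and let $g\mapsto\tau(g)$ be a homomorphism from $\Gamma$ *onto* $\{\pm1\}^V$. A vector $y\in U$ has *type* $T$ if $gy=\tau(g)^Ty$ for all $g\in\Gamma$.

**Lemma 4.** *Let $\mathcal T$ be programmable and let $K\ge1$. Suppose that $U$ contains an orthonormal family consisting of*

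- *vectors $y_{f,j}$ of type $\{j\}$, for $f\in[K]$ and $j\in[n]$;*
- *vectors $y'_{f,i}$ of type $\emptyset$, for $f\in[K]$ and $i\in[k]$;*
- *vectors $y''_T$ of type $T$, for $T\in\mathcal T$.*

*Then $\operatorname{vc}(\Gamma,U)\ge KkL$.*

*Proof.* We define one example for each $(f,i,l)\in[K]\times[k]\times[L]$. Take $p,q$ from Definition 5 for $(\varphi_i,l)$. For a large number $W$, write $p-Wq=\sum_T\beta_T\tau^T$ and set
$$x_{f,i,l}=\sum_j2^{\varphi_i(j)}\lambda_{ij}\,y_{f,j}-y'_{f,i}+\sum_T\beta_T\,y''_T.$$
A labeling of these examples is a collection of strings $\theta^{f,i}\in\{\pm1\}^L$. Given one, define $t^f\in\mathbb R^k$ by $t^f_i=\operatorname{num}(\theta^{f,i})$, and set
$$a=\sum_{f,j}E(t^f)_j\,y_{f,j}+\sum_{f,i}(t_i^f)^2\,y'_{f,i}+\sum_Ty''_T.$$
For $g\in\Gamma$ and $\tau=\tau(g)$, orthonormality gives
$$\langle a,gx_{f,i,l}\rangle=\sum_j2^{\varphi_i(j)}\lambda_{ij}E(t^f)_j\,\tau_j-(t_i^f)^2+p(\tau)-Wq(\tau).$$
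There are finitely many labelings, examples and values of $\tau$. We can therefore fix $W$ so that this expression is below $-1$ whenever $q(\tau)>0$.

If $q(\tau)=0$, take $\sigma$ from Definition 5 and split the sum into the fibers of $\varphi_i$. By (3), the sum equals $2\operatorname{num}(\sigma)\,t_i^f$. Hence
$$\langle a,gx_{f,i,l}\rangle=\sigma_l-\big(\operatorname{num}(\sigma)-t_i^f\big)^2.$$
Every $\sigma$ occurs, so (4) gives $M_\Gamma(a,x_{f,i,l})=\theta^{f,i}_l$. The threshold $0$ realizes the labeling. ∎

## 4 Adversarial VC-dimension can be nearly quadratic

Lemmas 3 and 4 produce $n^{2-o(1)}$ shattered examples. Here we build a group that meets their requirements with only $n(\log n)^{O(1)}$ features. We use two classical facts.

- **Multiplication [24].** Two $L$-bit integers can be multiplied by a Boolean circuit of fan-in two and size $O(L\log L\log\log L)$.
- **Routing [4].** For every permutation $\pi$ of the cube $\{0,1\}^\nu$, there are walks from each $z$ to $\pi(z)$, indexed by times $0,\dots,2\nu$, that occupy distinct vertices at every time. In each step a walk stays put or crosses an edge.

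**Theorem 1 (Worst permutation adversary).** *For every $d\ge4$ there is $G\le S_d$ with*
$$\operatorname{AVC}(G)\ge\operatorname{vc}(G)\ge d^2/\Lambda(d)^C.$$
*For infinitely many $d$, the group can be taken to be transitive. Conversely, every $G\le S_d$ has $\operatorname{AVC}(G)\le Cd^2\log d$.*

*Proof.* The upper bound is Lemma 1 with $|G|\le d!$. For the lower bound, we may assume that $d$ is large.

First, we define the group. For a large integer $\nu$, let $V=\{0,1\}^\nu\times[4\nu+3]$. We view $V$ as a set of one-bit registers, with $4\nu+3$ at each vertex of the cube. A *window* is a set $A=\{z,z'\}\times I$, where $z,z'$ are adjacent and $|I|=3$. A feature is a pair $(A,\alpha)$ with $A$ a window and $\alpha\in\{\pm1\}^A$. The number of features is
$$d_\nu=64\cdot\nu2^{\nu-1}\binom{4\nu+3}{3}=\Theta(\nu^42^\nu).$$

Each $\tau\in\{\pm1\}^V$ permutes the features by $(A,\alpha)\mapsto(A,\tau|_A\cdot\alpha)$. A cube automorphism together with a permutation of $[4\nu+3]$ gives a permutation $\gamma$ of $V$, which acts by $(A,\alpha)\mapsto(\gamma A,\alpha\circ\gamma^{-1})$. The products $\tau\gamma$ form a group $G$. It is transitive, since the maps $\gamma$ are transitive on windows and the maps $\tau$ are transitive on the features of each window.

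Let $v$ be constant on the features of each window, with different values on different windows. If $\tau\gamma$ fixes $v$, then $\gamma$ preserves every window. Each register is the intersection of the windows containing it, so $\gamma$ is the identity. The stabilizer of $v$ is thus $\Gamma=\{\pm1\}^V$.

Next, we show that the family $\mathcal T$ of all subsets of windows is programmable. Let $n=\lfloor c_02^\nu/\nu^2\rfloor$ for a small absolute constant $c_0>0$, and take the code of Lemma 3. Fix $n$ vertices of the cube and identify their first registers with $[n]$.

Given $\varphi$ and $l$, consider a circuit with input $\sigma$ whose outputs are
$$\sigma_{\varphi(1)},\dots,\sigma_{\varphi(n)},\qquad \sigma_l,\qquad\text{the $2L$ binary digits of }\operatorname{num}(\sigma)^2.$$
By fast multiplication, $O(n\log^2n)$ nodes suffice. After inserting identity gates, at a constant factor in size, the outputs are distinct nodes and all fan-ins and fan-outs are at most two. For small $c_0$ there are at most $2^\nu$ nodes. Place them in the first registers of distinct vertices, with the first $n$ outputs in the registers $[n]$.

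The wires split into two partial permutations of the cube, because a bipartite multigraph of maximum degree two is a union of two matchings. Route both, and delete pauses and loops from the walks. Each wire now follows a path, and each vertex lies on at most $2(2\nu+1)$ paths. We can therefore give each path a private register at each of its vertices. Impose the following conditions:

- the initial register of a path equals the register of its source node;
- consecutive registers of a path are equal;
- the register of a gate holds the value of that gate on the final registers of its incoming paths.

Let $q$ count the violated conditions. Each condition involves registers from a single window, so the Fourier expansion of $q$ is supported on $\mathcal T$. The zeros of $q$ are the correct runs of the circuit, with arbitrary values in unused registers. On such a run, $\sigma_l-\operatorname{num}(\sigma)^2$ is a fixed affine function $p$ of the output registers. This verifies Definition 5.

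Finally, we find the vectors needed for Lemma 4, with $K=1$ and $U=v^\perp$. For a window $A$ and $T\subseteq A$, take the vector with entry $\alpha^T/8$ at each feature $(A,\alpha)$ and zero elsewhere. It has type $T$, and these vectors are orthonormal. Those with $T\ne\emptyset$ are orthogonal to $v$. Every $T\in\mathcal T$ occurs, and every singleton occurs at least twice. The vectors of type $\emptyset$ span a space of dimension $d_\nu/64\ge k+2$, so its intersection with $v^\perp$ contains the required $k+1$ orthonormal vectors.

Lemmas 2, 3 and 4 now give
$$\operatorname{vc}(G)\ge kL\ge n^2/\Lambda(n)^C\ge d_\nu^2/\Lambda(d_\nu)^{C}.$$
For general $d$, take the largest $\nu$ with $d_\nu\le d$ and let $G$ fix the remaining features. This loses only a constant factor, since $d_{\nu+1}/d_\nu$ is bounded. Inequality (2) completes the proof. ∎

The theorem limits any improvement of the sample complexity guarantee in [8]. Let $m_G(\delta,\epsilon)$ be the least sample size from which, for every distribution, with probability at least $1-\delta$, *every* minimizer of the adversarial empirical risk has excess adversarial risk at most $\epsilon$. Theorem 1 of [8] is proved by uniform convergence, so it covers every minimizer. It gives
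$$m_G(\delta,\epsilon)\le C\,\frac{\operatorname{AVC}(G)\log(\operatorname{AVC}(G)/\epsilon)+\log(1/\delta)}{\epsilon^2}.$$

**Corollary 1 (Sample complexity).** *For fixed $\delta,\epsilon\in(0,1/2)$, we have $\max_{G\le S_d}m_G(\delta,\epsilon)=d^{2+o(1)}$.*

*Proof.* Take the uniform distribution on a shattered set of $\operatorname{AVC}(G)$ labeled examples. Some halfspace has adversarial risk $0$. Given a sample of size at most $\operatorname{AVC}(G)/2$, another halfspace has loss $0$ on the sample and loss $1$ on every unseen example. It minimizes the empirical risk and has true risk at least $1/2$. Thus $m_G(\delta,\epsilon)>\operatorname{AVC}(G)/2$. Now apply Theorem 1 and the upper bound above. ∎

## 5 The adversarial VC-dimension for primitive groups

The group of the previous section was designed for the lower bound. We now show that the counting bound is also nearly attained by adversaries that simply relabel structured data.

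**Definition 6 (Relabeling group).** Let $1\le r\le m/2$ and $s\ge1$. Arrange $sm$ points in $s$ rows of length $m$. A feature is a set containing exactly $r$ points of each row, so $d=\binom mr^s$. The wreath product $S_m\wr S_s$ permutes the points within rows and permutes the rows, and hence acts on the features. A *relabeling group* is a group $G$ with $A_m^s\le G\le S_m\wr S_s$ in this action.

The case $(r,s)=(2,1)$ covers renaming the vertices of a weighted graph. The case $(r,s)=(1,2)$ covers permuting the rows and columns of a square matrix.

**Lemma 5.** *Every relabeling group with $rs\ge2$ satisfies $\operatorname{vc}(G)\ge d\log|G|/\Lambda(d)^C$.*

*Proof.* We have $d\ge2^{rs}$, $d\ge m^s$ and $d\ge\binom m2$. In particular $rs\le\log d$, and

$$\log|G|\le sm\log m+s\log s\le2m\log^2d.\tag{5}$$

If $d$ is bounded or $m\le\log^2d$, the bound $\operatorname{vc}(G)\ge d$ suffices. Otherwise, let $n=\lfloor m/(12rs)\rfloor$. Then $n\ge4$ and $n\ge m/(24\log d)$. Take the $(n,k,L)$-code of Lemma 3.

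First, we choose the programmable family. Let $V=[n]\cup\{1',\dots,L'\}$. Let $\mathcal T$ consist of $\emptyset$ and the sets $\{j\}$ and $\{j,e'\}$, for $j\in[n]$ and $e\in[L]$. Given $\varphi$ and $l$, choose $j_e\in\varphi^{-1}(e)$ for each $e$, and put
$$q=\sum_{j=1}^n\big(1-\tau_j\tau_{\varphi(j)'}\big),\qquad p=\tau_{j_l}-\operatorname{num}(\tau_{j_1},\dots,\tau_{j_L})\operatorname{num}(\tau_{1'},\dots,\tau_{L'}).$$
These satisfy Definition 5 with $\sigma_e=\tau_{e'}$.

Next, we choose the stabilizer. Select $2n+1$ disjoint pairs of points in each row. This uses at most $6n\le m/4$ points per row. Assign the elements of $[n]$ to distinct pairs in the first row. Assign $1',\dots,L'$ to further distinct pairs, in the second row if $s\ge2$ and in the first row otherwise. Every row retains an unassigned pair.

Color the points by powers of $3$, so that two points have the same color exactly when they form a pair. For a feature $F$, let $v_F$ be the sum of the colors of its points. The ternary digits of $v_F$ record $|F\cap P|$ for every color class $P$.

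Suppose that $g\in G$ fixes $v$ and sends a point outside a color class $P$ into $P$. Since $r\le m-2$, some feature $F$ contains that point and avoids $P$. Then $v_{gF}\ne v_F$, a contradiction. The stabilizer $\Gamma$ of $v$ therefore consists of those elements of $G$ that only swap selected pairs.

Let $\tau(g)\in\{\pm1\}^V$ record which assigned pairs $g$ swaps. This homomorphism is onto: the unassigned pairs can make the permutation of each row even, and $G$ contains $A_m^s$.

Now we count vectors of each type. Call one point of each pair positive and the other negative. Let $T\in\mathcal T$, and let $F_0$ be a set of unpaired points that becomes a feature when one point of each pair in $T$ is added. Form the vector supported on these $2^{|T|}$ features whose entries are the products of the signs of the added points, and normalize it. It has type $T$, and it is orthogonal to $v$ if $T\ne\emptyset$. Different choices of $(T,F_0)$ give disjoint supports.

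Each row has $m_0=m-4n-2\ge r$ unpaired points. The numbers of vectors are as follows.

- **Type $\emptyset$.** There are $D_0=\binom{m_0}{r}^s$ vectors. A uniformly random feature contains a paired point with probability at most $6nsr/m\le1/2$, so $D_0\ge d/2$. Their span meets $v^\perp$ in dimension at least $d/2-1$.
- **Type $\{j\}$.** There are $D_0\,r/(m_0-r+1)\ge d/(2m)$ vectors.
- **Type $\{j,e'\}$.** There is at least one vector, because the two pairs lie in different rows or $r\ge2$.

Let $K=\lfloor d/(4m)\rfloor$. Since $d\ge\binom m2$ and $m$ is large, we have $K\ge d/(8m)$ and $K+1\le d/(2m)$. Also $Kk+1\le d/4+1\le d/2-1$. Thus Lemma 4 applies in $v^\perp$, and Lemma 2 gives
$$\operatorname{vc}(G)\ge KkL\ge\frac d{8m}\cdot\frac{n^2}{\Lambda(d)^C}\ge\frac{dm}{\Lambda(d)^{C}}.$$
Combining this with (5) proves the lemma. ∎

In particular, renaming the vertices of a weighted graph on $m$ vertices gives
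$$m^3/\Lambda(m)^C\le\operatorname{AVC}(G)\le Cm^3\log m.$$
The same bounds hold for permuting the rows and columns of an $m\times m$ matrix. For weighted $r$-uniform hypergraphs with fixed $r\ge2$, the dimension is $m^{r+1+o(1)}$.

A transitive group is *primitive* if it preserves no nontrivial partition of the features. We use Maróti's form [19, Theorem 1.1] of a theorem of Cameron [6], which rests on the classification of finite simple groups. It states that a primitive group $G\le S_d$ is a relabeling group, or is one of $M_{11},M_{12},M_{23},M_{24}$, or satisfies $|G|<d^{1+\log d}$.

**Theorem 2 (Primitive adversaries).** *Let $G\le S_d$ be primitive. If $G$ is $A_d$ or $S_d$, then $d\le\operatorname{AVC}(G)\le Cd\log d$. In every other case,*
$$\frac{d\log|G|}{\Lambda(d)^C}\le\operatorname{vc}(G)\le\operatorname{AVC}(G)\le2(d+2)\log(4|G|).$$

*Proof.* By Lemmas 1 and 2 and inequality (2), only the leftmost inequality of the display remains. A relabeling group with $rs=1$ contains $A_d$, and one with $rs\ge2$ is covered by Lemma 5. In the other cases $\log|G|\le C\log^2d$, so $\operatorname{vc}(G)\ge d$ suffices. ∎

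**Corollary 2 (Three exponents).** *The quantity*
$$\limsup_{d\to\infty}\ \max_G\ \frac{\log\operatorname{AVC}(G)}{\log d}$$
*equals $2$, $3/2$ or $1$ when $G$ ranges over the transitive, primitive or doubly transitive subgroups of $S_d$, respectively.*

*Proof.* The transitive case is Theorem 1.

A relabeling group with $rs\ge2$ has $m=O(\sqrt d)$. By (5) and Maróti's theorem, every primitive group other than $A_d$ and $S_d$ therefore has $\log|G|=O(\sqrt d\log^2d)$. Theorem 2 bounds the exponent by $3/2$. Vertex renaming attains this value and is primitive for $m\ge5$.

When $rs\ge2$, two distinct features can share either $0$ or $rs-1$ points, so the relabeling group is not doubly transitive. Doubly transitive groups are primitive, so Maróti's theorem and Theorem 2 give $d\le\operatorname{AVC}(G)\le Cd\log^2d$ for all of them. ∎

## 6 Related work and concluding remarks

We close by placing the results among earlier ones and stating what they leave open.

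### 6.1 Related work

**Adversarial VC-dimension:** The closest work is [8], whose halfspace theorem for bounded $\mathcal B$ is the case of trivial $G$. The counting bound in Lemma 1 is standard for finite perturbation sets; see Attias et al. [1] and Montasser et al. [22]. Cohen et al. [7] show that a logarithmic dependence on the number of manipulations is necessary for general classes in strategic classification. Sundaram et al. [27] obtain infinite dimension for halfspaces when each example has its own cost function. In those lower bounds the available moves can be designed example by example, whereas ours are orbits of a single group. Filmus et al. [13] give general upper bounds for definable classes and manipulations.

**Other learning rules:** Following [22], Montasser [21] and Hanneke and Shaeiri [14] showed that improper learners need only a number of samples linear in the ordinary VC-dimension, against any adversary. Corollary 1 concerns empirical risk minimization with arbitrary tie-breaking, and by their results it cannot extend to all learners.

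**Invariant classifiers:** Max filters were introduced by Cahill et al. [5], and the sorting identity in Lemma 1 is an instance of their behavior under reflection groups [20]. Farrell et al. [12] relate the linear separability of whole orbits to the dimension of the fixed subspace. Shao et al. [26] study PAC learning under invariances, and Petersen and Sepliarskaia [23] prove VC lower bounds for group convolutional networks with suitably chosen kernels. Since our lower bounds hold for $\operatorname{vc}(G)$, the usual VC lower bound [25] shows that *every* algorithm needs $d^{2-o(1)}$ samples to PAC-learn a single thresholded max filter for the group of Theorem 1.

**Sources of the construction:** Reading labels from the digits of weights is a familiar device for neural networks [2, 16]. Identity (4) uses the encoding of a parabola by binary digits, with which Kortenkamp et al. [18] obtained $0/1$-polytopes having exponentially large planar projections. Disjoint recovery sets are central to locally decodable codes [15]. High-rate constructions such as [17] work over finite fields, while (3) must hold over the reals. Lemma 3 builds on matching vector codes [9, 10, 28] and on lattice points of a sphere, as in Behrend [3] and Dvir et al. [9]. Our additional step is to split each vector into its binary digit vectors and decode along the subgroup they generate. This permits a modulus of about $2^w$ in place of $4^w$, which makes the length nearly linear in $k$ instead of quadratic.

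### 6.2 Concluding remarks

The guarantee that an adversary does not increase the dimension of halfspaces fails for permutation groups by a factor of $d^{1-o(1)}$, and it fails polynomially even for vertex renaming. Our results determine exponents only. They leave a gap of $\Lambda(d)^C$, and they use real inputs and weights of high precision. We also do not determine the dimension for every non-primitive group. A natural remaining case is an adversary that reorders the rows of an $m\times2$ array. There the attack is an assignment problem, and our bounds place the dimension only between $d$ and $O(d^2\log d)$.
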